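\documentclass[12pt,oneside]{amsart}
\usepackage[inner=23mm,outer=23mm,tmargin=27mm,bmargin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title[Random information in Sobolev spaces]{On random information in Sobolev spaces:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hinrichs, Krieg, Novak, Prochno, and Ullrich showed that $n$ random
function values are worth $n/\log n$ optimal ones for $L_q$-approximation
in $W_p^s([0,1]^d)$ if $p\le q$. We deduce this directly from Sobolev's
embedding theorem, without polynomial reproduction and without any earlier
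result on sampling. One further step gives the theorem of Krieg and
Sonnleitner that the logarithm disappears if $p>q$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a smooth function has to be recovered from its values at
points that were drawn at random. Such points leave holes that a regular
grid would avoid, and so one wants to know:
\begin{center}
How much accuracy do the holes of a random point set cost?
\end{center}

Let $F$ be the unit ball of the Sobolev space $W_p^s([0,1]^d)$, and let the
error be measured in $L_q([0,1]^d)$. Nodes $x_1,\dots,x_n\in[0,1]^d$ provide
the information $N_n(f)=(f(x_1),\dots,f(x_n))$, whose radius is
\[
 r(N_n)=\inf_{\varphi\colon\R^n\to L_q}\ \sup_{f\in F}\ \|f-\varphi(N_n(f))\|_q .
\]
We write $r(N_n^*)$ for the infimum of the radius over all choices of
$\lfloor n\rfloor$ nodes, and $\E[r(N_n)]$ for its mean when the nodes are
independent and uniformly distributed.

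Hinrichs, Krieg, Novak, Prochno, and Ullrich \cite{HKNPU} found the order
of $\E[r(N_n)]$ for $p\le q$ (their Theorem~11) and, if $s=d=1$, for all
$p$ and $q$ (their Theorem~1). Their conjecture for the remaining cases was
proved by Krieg and Sonnleitner \cite{KS}. A second proof, for more general
domains, is due to Krieg, Novak, and Sonnleitner \cite{KNS}.
See \cite{KU,SU} for surveys.

For general $s$ and $d$, the upper bounds in \cite{HKNPU,KNS,KS} all depend
on Wendland's theorem on stable local polynomial reproduction \cite{W},
either directly or through the work of Novak and Triebel \cite{NT}.
The point of this note is that this theorem can be dispensed with.
The radius only depends on functions that vanish at the nodes. If the nodes
are dense enough, the supremum of such a function is a small fraction of its
H\"older constant. By Sobolev's theorem, the H\"older constant is in turn
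controlled by the supremum and the derivatives of order $s$. So the supremum
can be absorbed, and only the derivatives remain. What is left to do is to
rescale and to count empty cubes.

The rates below are known, and the contribution is the proof. It covers both
theorems of \cite{HKNPU}, their conjecture, and the order of $r(N_n^*)$.
The only result that it quotes is the embedding \eqref{eq:sobolev}.

\section{Random function values in Sobolev spaces}

Let $1\le p,q\le\infty$ and $s,d\in\N$. As in \cite{HKNPU}, we assume that
$s>d/p$ or $s=d=p=1$, and we work with continuous representatives. We put
\[
 \alpha=\frac sd-\frac1p+\frac1q\ \ge 0 .
\]
The symbols $\preccurlyeq$, $\succcurlyeq$, and $\asymp$ hide positive
constants that depend only on $s,d,p,q$, and $n\ge2$ throughout.
Cubes are closed and parallel to the axes, and $|Q|$ is the volume of $Q$.
With the usual change for $p=\infty$, let
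\[
 \|f\|_{W_p^s}=\Big(\sum_{|\beta|\le s}\|D^\beta f\|_p^p\Big)^{1/p}
 \qquad\text{and}\qquad
 [f]_Q=\Big(\sum_{|\beta|=s}\|D^\beta f\|_{L_p(Q)}^p\Big)^{1/p}.
\]
If $f\in F$ and $Q$ runs through cubes in $[0,1]^d$ with disjoint interiors,
then the sequence $([f]_Q)_Q$ has $\ell_p$-norm at most one.

For $s>d/p$, Sobolev's embedding theorem provides $\theta\in(0,1)$ and
$C_0>0$ such that
\begin{equation}\label{eq:sobolev}
 \|f\|_\infty+\sup_{x\ne y}\frac{|f(x)-f(y)|}{\|x-y\|_\infty^\theta}
 \le C_0\big(\|f\|_p+[f]_{[0,1]^d}\big)
 \qquad\text{for all } f\in W_p^s([0,1]^d).
\end{equation}
See \cite[Theorem~4.12]{AF}, and \cite[Theorem~5.2]{AF} for the omission of
the intermediate derivatives. In particular, the zero algorithm shows that
$r(N_n)\preccurlyeq1$. The latter also holds for $s=d=p=1$, where
$\|f\|_\infty\le\|f\|_1+\|f'\|_1$.

We use the standard relation
\begin{equation}\label{eq:zero}
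 r_0\le r(N_n)\le 2r_0,
 \qquad\text{where}\quad
 r_0=\sup\{\|f\|_q : f\in F,\ N_n(f)=0\}.
\end{equation}
Indeed, $f$ and $-f$ yield the same data if $N_n(f)=0$. Conversely, an
algorithm may return any $\tilde f\in F$ with the same data as $f$, and then
$(f-\tilde f)/2$ lies in $F$ and vanishes at the nodes.

The \emph{dyadic cubes} are those obtained by dividing $[0,1]^d$ into
$2^{jd}$ equal cubes, $j\in\N_0$. A cube is \emph{empty} if there is no node
in its interior.

\subsection{Approximation in the case \texorpdfstring{$p\le q$}{p <= q}}

Our main goal is the following result.

\begin{thm}[Hinrichs, Krieg, Novak, Prochno, Ullrich]\label{thm:main}
If $p\le q$, then
\[
 \E[r(N_n)]\asymp r\big(N^*_{n/\log n}\big)
 \asymp\Big(\frac{n}{\log n}\Big)^{-s/d+1/p-1/q}.
\]
\end{thm}

We need two lemmas. The first one, valid for all $p$ and $q$, takes the
place of polynomial reproduction.

\begin{lemma}\label{lem:zeros}
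There is a power of two $m=m(s,d,p)$ with the following property. If a cube
$Q$ is divided into $m^d$ equal cubes and $f\in W_p^s(Q)$ has a zero in each
of them, then
\[
 \|f\|_{L_q(Q)}\le |Q|^\alpha\,[f]_Q .
\]
\end{lemma}

\begin{proof}
Dilating $Q$ and $f$ by a factor $h$ multiplies both sides by $h^{d/q}$, so
we may assume that $Q=[0,1]^d$. For $s>d/p$, choose $m$ with
$m^\theta\ge2C_0$. Every point of $Q$ is within distance $1/m$ of a zero.
Hence \eqref{eq:sobolev} gives
\[
 \|f\|_\infty\le C_0m^{-\theta}\big(\|f\|_p+[f]_Q\big)
 \le\tfrac12\|f\|_\infty+\tfrac12[f]_Q,
\]
and therefore $\|f\|_q\le\|f\|_\infty\le[f]_Q$. For $s=d=p=1$, take $m=1$,
since a single zero implies $\|f\|_\infty\le\|f'\|_1$.
\end{proof}

\begin{lemma}\label{lem:radius}
Let $p\le q$, let the nodes be arbitrary, and let $V$ be the largest volume
of an empty dyadic cube. Then $r(N_n)\asymp V^\alpha$.
\end{lemma}

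\begin{proof}
Put $w=(2m)^dV$. If $w>1$, the upper bound follows from
$r(N_n)\preccurlyeq1$. Otherwise, divide $[0,1]^d$ into the dyadic cubes $Q$
of volume $w$. Their $m^d$ subcubes have volume $2^dV$ and so are not empty.
For $f\in F$ with $N_n(f)=0$, Lemma~\ref{lem:zeros} and $p\le q$ give
\[
 \|f\|_q\le w^\alpha\big\|([f]_Q)_Q\big\|_{\ell_q}
 \le w^\alpha\big\|([f]_Q)_Q\big\|_{\ell_p}\le w^\alpha .
\]
By \eqref{eq:zero}, this proves the upper bound.

For the lower bound, fix a nonzero smooth function $g\ge0$ with compact
support in $(0,1)^d$. Suppose that $k\ge1$ dyadic cubes $z_i+[0,h]^d$ of
volume $v=h^d$ are empty. Then $f(x)=\sum_{i=1}^k g((x-z_i)/h)$ vanishes at
the nodes and satisfies
\[
 \|f\|_q=(kv)^{1/q}\|g\|_q
 \qquad\text{and}\qquad
 \|f\|_{W_p^s}\le v^{-s/d}(kv)^{1/p}\|g\|_{W_p^s}.
\]
Thus, whatever the values of $p$ and $q$,
\begin{equation}\label{eq:bumps}
 r(N_n)\succcurlyeq v^{s/d}(kv)^{1/q-1/p}.
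\end{equation}
Now take $k=1$ and $v=V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:radius}, it suffices to show that the smallest possible
value of $V$ is of order $1/n$ and that
$\E[V^\alpha]\asymp(n/\log n)^{-\alpha}$.

Choose $j$ with $2^{jd}\le n<2^{(j+1)d}$. Any $n$ nodes leave a dyadic cube
of volume $2^{-(j+1)d}$ empty. If the nodes include the centers of all
dyadic cubes of volume $2^{-jd}$, no larger one is empty. This proves the
first claim.

Now let the nodes be random. For $0<t<1$, let $v$ be the smallest volume of
a dyadic cube that exceeds $t$. If $V>t$, then one of the $1/v$ dyadic cubes
of volume $v$ is empty, so
\[
 \PP[V>t]\le v^{-1}(1-v)^n\le t^{-1}e^{-nt}.
\]
Since $V\le1$, we get $\E[V^\alpha]\le t^\alpha+t^{-1}e^{-nt}$ for all $t>0$.
The choice $t=(\alpha+1)(\log n)/n$ yields
$\E[V^\alpha]\preccurlyeq(n/\log n)^{-\alpha}$.

For the reverse estimate, let $\ell$ be the smallest power of $2^d$ with
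$\ell\ge4n/\log n$, and let $Z$ count the empty dyadic cubes of volume
$1/\ell$. Then
\begin{align*}
 \mu:=\E[Z]&=\ell(1-1/\ell)^n\ge\ell e^{-2n/\ell}\ge\ell/\sqrt n\ge1,\\
 \E[Z^2]&=\mu+\ell(\ell-1)(1-2/\ell)^n\le\mu+\mu^2\le2\mu^2 .
\end{align*}
The Cauchy--Schwarz inequality gives $\PP[Z>0]\ge\mu^2/\E[Z^2]\ge1/2$.
Consequently,
$\E[V^\alpha]\ge\ell^{-\alpha}/2\succcurlyeq(n/\log n)^{-\alpha}$.
\end{proof}

\begin{rem}[Earlier proofs]
The proof in \cite{HKNPU} uses estimates for the coupon collector's problem,
extracts a well-separated subset of the nodes, and then quotes the
optimality of such sets from \cite{NT}. The proof in \cite[Section~2.1]{KS}
of the counterpart of Lemma~\ref{lem:radius} combines Wendland's theorem,
Stein's extension operator, Vitali's covering lemma, and local polynomial
approximation. The last of these already requires a Sobolev embedding.

Inequalities like that of Lemma~\ref{lem:zeros} are well known; see
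Narcowich, Ward, and Wendland \cite{NWW}, who also work with polynomial
reproduction. Absorption is a familiar device, too. Jetter, St\"ockler, and
Ward \cite{JSW} apply it to polynomials to obtain norming sets, and Pesenson
\cite{P} absorbs lower order terms in related Poincar\'e inequalities. We
apply it to $f$ itself through \eqref{eq:sobolev}. The bump functions, which
also appear in \cite{HKNPU}, and the first and second moment estimates are
standard.
\end{rem}

\subsection{Approximation in the case \texorpdfstring{$p>q$}{p > q}}

The next result is from \cite{HKNPU} for $s=d=1$ and from \cite{KS} in
general. To obtain it, we only have to let the size of the cubes in
Lemma~\ref{lem:zeros} vary from place to place.

\begin{thm}[Krieg, Sonnleitner]\label{thm:KS}
If $p>q$, then
\[
 \E[r(N_n)]\asymp r(N_n^*)\asymp n^{-s/d}.
\]
\end{thm}

\begin{proof}
Let $\ell$ be the smallest power of $2^d$ with $\ell\ge2n$. Any $n$ nodes
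leave $n$ dyadic cubes of volume $1/\ell$ empty, so \eqref{eq:bumps} gives
$\E[r(N_n)]\ge r(N_n^*)\succcurlyeq n^{-s/d}$. It remains to bound
$\E[r(N_n)]$ from above. Define $\gamma\in[1,\infty)$ by $1/\gamma=1/q-1/p$
and put $a=\gamma s/d$, so that $\alpha\gamma=1+a$.

Starting from $[0,1]^d$, split a cube into its $2^d$ dyadic children
whenever none of its $(2m)^d$ equal subcubes is empty. A cube that is split
contains two distinct nodes, so the process ends with a finite partition
$\cQ$. We claim that
\begin{equation}\label{eq:holes}
 r(N_n)^\gamma\preccurlyeq\sum_{Q\in\cQ}|Q|^{1+a}
 \preccurlyeq\sum_{R\text{ dyadic and empty}}|R|^{1+a}.
\end{equation}
The second inequality holds because every $Q\in\cQ$ contains an empty dyadic
cube of volume $(2m)^{-d}|Q|$, and these cubes are distinct. The first one
reads $r(N_n)\preccurlyeq1$ if no cube was split. Otherwise, every $Q\in\cQ$
has a parent that was split, so none of the $m^d$ equal subcubes of $Q$ is
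empty. For $f\in F$ with $N_n(f)=0$, Lemma~\ref{lem:zeros} and H\"older's
inequality then give
\[
 \|f\|_q\le\big\|(|Q|^\alpha[f]_Q)_{Q\in\cQ}\big\|_{\ell_q}
 \le\big\|(|Q|^\alpha)_{Q\in\cQ}\big\|_{\ell_\gamma},
\]
and \eqref{eq:holes} follows from \eqref{eq:zero}.

For random nodes, a dyadic cube $R$ is empty with probability at most
$e^{-n|R|}$. Writing $u_j=n2^{-jd}$, we obtain from Jensen's inequality and
\eqref{eq:holes} that
\[
 \big(\E[r(N_n)]\big)^\gamma
 \preccurlyeq\sum_{j=0}^\infty 2^{-jda}e^{-u_j}
 =n^{-a}\sum_{j=0}^\infty u_j^ae^{-u_j}
 \preccurlyeq n^{-a}\sum_{j=0}^\infty\min\{u_j^a,u_j^{-1}\}
 \preccurlyeq n^{-a}.
\]
In the last step, the terms with $u_j\le1$ and those with $u_j>1$ form two
geometric series with terms at most one. Since $a/\gamma=s/d$, the proof is
finished.
\end{proof}

The idea of working on cubes adapted to the local density of the nodes is
due to \cite{KS}. In \cite{KNS}, cones with dyadic radii are used, and their
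size is controlled by empty cubes. Both papers have to deal with overlapping
sets. We avoid this by dyadic subdivision, a classical tool in the
approximation of Sobolev functions; see Birman and Solomjak \cite{BS}.
On the other hand, \cite{KNS,KS} treat more general domains and construct
linear algorithms, which we do not.

\begin{rem}[One variable]
For $s=d=1$, the nodes themselves provide the partition, and the upper bound
in Theorem~\ref{thm:KS} becomes shorter still. Let $L(x)$ be the length of
the gap that contains $x$. If $f\in F$ vanishes at the nodes, then
$\|f\|_{L_p(I)}\le|I|\,\|f'\|_{L_p(I)}$ on each gap $I$, and so
$\|f\|_q\le\|L\|_\gamma\|f/L\|_p\le\|L\|_\gamma$. If $L(x)>2t$, one of the
intervals $(x-t,x)$ and $(x,x+t)$ lies in $[0,1]$ and contains no node.
Hence $\PP[L(x)>2t]\le2e^{-nt}$, and integration in $t$ and $x$ gives
$\E\|L\|_\gamma^\gamma\preccurlyeq n^{-\gamma}$. The exact distribution of
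the spacings, used in \cite{HKNPU}, is not needed.
\end{rem}

\begin{rem}[Integration]
For the integration problem, \eqref{eq:zero} holds with $|\int f|$ in place
of $\|f\|_q$. We have $|\int f|\le\|f\|_1$, with equality for the
non-negative functions behind \eqref{eq:bumps}. Both theorems, with $q=1$,
therefore hold for integration as well.
\end{rem}

\end{document}
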